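\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Fair Electricity Distribution with Few Interruptions:\\ A Square-Root Law for the Reserve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When electricity is scarce, households must take turns. Suppose that the supply $S$ and the demands are constant over time, and let $r$ be the largest fraction of the time for which every household can be connected. Baghel, Levit and Segal-Halevi asked whether households with different demands and different additive utilities can all be guaranteed utility $r$ with few cuts. They showed that, in the worst case, the number of cuts grows with the number $n$ of households. We show that a small reserve makes the number of interruptions per household independent of $n$, and we determine the trade-off. If the load may reach $(1+\eps)S$, then every household can get utility at least $r$, with an average of $O(\min\{n,\eps^{-2}\})$ connection intervals per household. This bound is tight up to a constant factor. Each individual household has $O(\eps^{-2})$ intervals when $r\ge\eps$, and $O(\eps^{-2}\log(1/\eps))$ intervals in general. These upper bounds are existence results. With a further reserve equal to the largest demand, $O(1/\eps)$ intervals per household suffice, and they can be found in time polynomial in $n$ and $1/\eps$.
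\end{abstract}

\section{Introduction}

A grid that cannot serve all its customers has to disconnect some of them at every moment. Smart meters allow this to be done household by household, so the schedule can respect the hours at which each household needs power. A fair schedule is of little use, however, if it switches the power every few seconds. The operator has to control both the value of each household's connection time and the number of pieces in which it arrives.

Baghel, Levit and Segal-Halevi \cite{BLS} model this task as cake-cutting in which a piece may be shared by any set of households whose demands fit in the supply $S$. Their benchmark is the largest fraction $r$ of the time for which all households can be connected. With identical demands, they give everyone utility $r$ using the Even--Paz protocol. With different demands, they observe that $r$ can be reached by slicing time very finely, and they ask whether few cuts suffice. They also find an obstacle: the problem contains consensus halving, so $n-1$ cuts may be needed. In their example one household is switched at every cut. It therefore seems that fairness in a large grid may force an unbounded number of interruptions on a household.

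We show that this obstacle disappears under any fixed positive reserve. Allow the load to reach $(1+\eps)S$, keep the benchmark $r$ of the nominal supply $S$, and call a maximal interval of connection a \emph{window}. The main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that, for static demands and additive non-atomic utilities, the worst-case average number of windows needed to give every household utility $r$ is
\[
\Theta\bigl(\min\{n,\ \eps^{-2}\}\bigr).
\]
No utility is lost in the upper bound. The same allocation gives \emph{each} household $O(\eps^{-2})$ windows if $r\ge\eps$, and $O(\eps^{-2}\log(1/\eps))$ windows otherwise. Thus an average of $w$ windows costs a reserve of order $S/\sqrt w$ in the worst case, however large the grid is. A reserve below $S/\sqrt n$ saves at most a constant factor in the worst case.

We proceed through four cases.
(1) Under a matroid constraint, which covers identical demands on a network, an optimal matroid intersection solves the problem.
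(2) Small demands reduce to the matroid case. This also gives a polynomial-time algorithm when the reserve includes the largest demand.
(3) Large demands are handled by repeated consensus halving.
(4) In the general case, the small households must fit into the supply left by the large ones. There may be arbitrarily many small households, each with its own utility. The key step is to replace their requirements by $O(\eps^{-2})$ linear equations, and to pay for the resulting error out of the reserve.

\section{Related Work}

Oluwasuji et al.\ \cite{OMZR} studied fair load shedding at the household level by integer programming. The question about cuts is from \cite{BLS}. Baghel, Ravsky and Segal-Halevi \cite{BRS} later showed that $r$ is attained by a $k$-times bin packing, and gave approximation algorithms. Hartman, Baghel and Segal-Halevi \cite{HBS} gave an approximation scheme for leximin on tree networks. The guarantees in these two works concern total connection time or total energy, rather than preferences over the hours of the day.

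The number of cuts has been studied for consensus division \cite{HR,SW,Alon,GL}, for unequal entitlements \cite{CNS}, and for families that share a piece \cite{SN}. In these problems, the worst-case number of cuts needed to satisfy every agent grows at least linearly with the number of agents. Segal-Halevi and Nitzan \cite{SN} avoid this for two families by satisfying only half of each family. Here all households are satisfied, and the supply is relaxed instead. Resource augmentation has been used for indivisible goods \cite{Akrami}, to improve the fairness guarantee. For matroids and uniform utilities, van den Heuvel and Thomass\'e \cite{HT} obtain one arc of a circle for every element. Theorem \ref{thm:matroid} allows different utilities, and in general uses several intervals.

Several ingredients of our proofs are borrowed. Halving by the Borsuk--Ulam theorem is the standard route to the Hobby--Rice theorem \cite{HR}. Halving repeatedly and keeping the less fragmented half is the method of Stromquist and Woodall \cite{SW}; see also \cite{GL}. Splitting the agents at a median is from Even and Paz \cite{EP}, and Kawase, Roy and Sanpui \cite{KRS} combine such a split with halving a common measure. Separating large and small items and rounding the large sizes is standard in bin packing \cite{FL}. We also use McNaughton's wrap-around rule \cite{McN} and the matrix rounding of Budish et al.\ \cite{BCKM}. Avoiding the top eigenvectors of a matrix of small trace is a known device in discrepancy theory \cite{LRR}. The lower bound uses a standard embedding of Kashin type \cite{Kashin}.

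\section{Model and notation}

\subsection{Supply and demand}
The resource is the time interval $[0,1)$, and the supply is a constant $S>0$. Each household $i\in[n]=\{1,\dots,n\}$ has a constant demand $d_i\in(0,S]$. Write $d(A)=\sum_{i\in A}d_i$. A set $A$ of households is \emph{feasible} if $d(A)\le S$.

All intervals have the form $[a,b)$. An \emph{allocation} gives each household a finite union of intervals $X_i$. The maximal intervals of $X_i$ are the \emph{windows} of $i$. The \emph{load} at time $t$ is $d(\{i:t\in X_i\})$.

\subsection{Utility}
All measures, signed or not, are finite non-atomic Borel measures. The utility of household $i$ is a probability measure $u_i$ on $[0,1)$. Demands and utilities are known to the divider.

\subsection{Fairness criterion}
Let $r$ be the largest number such that some random feasible set contains each household with probability at least $r$. This is the egalitarian value under uniform utilities, so no larger guarantee is possible for all utilities under supply $S$. By deleting households at random, we may assume that each probability is exactly $r$. We call such a distribution an \emph{egalitarian lottery}. Clearly
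\[
1/n\le r\le S/d([n]).
\]
Our goal is $u_i(X_i)\ge r$ for all $i$. We do not ask for the egalitarian optimum of the actual utilities. That optimum can need arbitrarily many windows even for two households of demand $S$, if their utilities have finely interleaved disjoint supports.

All constants hidden in $O(\cdot)$ are absolute.

\section{Fair Electricity Distribution with Few Windows}

\subsection{Two tools from consensus division}

Consider partitions $U=U^+\cup U^-$ of a finite union of intervals. The \emph{imbalance} of a signed measure $\nu$ is $\nu(U^+)-\nu(U^-)$. A \emph{test} is an odd continuous real function of finitely many imbalances.

\begin{lemma}\label{lem:halve}
Let $U$ be a union of $N$ disjoint intervals, and let $m$ tests be given.
\begin{enumerate}
\item[(a)] Some partition of $U$ made with at most $m$ cuts makes all the tests vanish.
\item[(b)] Some partition makes all the tests vanish and has at most $N/2+2(m+1)$ intervals on each side.
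\end{enumerate}
\end{lemma}
\begin{proof}
For a unit vector $x\in\mathbb R^{m+1}$, cut $[0,1)$ into consecutive intervals of lengths $x_j^2$, give the $j$th interval the sign of $x_j$, and intersect with $U$. The tests form an odd continuous map from the $m$-sphere to $\mathbb R^m$. It has a zero by the Borsuk--Ulam theorem, which proves (a).

For (b), add as a test the imbalance of a measure that gives mass $1$ to each of the $N$ intervals. Each side then contains at most $N/2$ whole intervals, and the $m+1$ cuts create at most $2(m+1)$ fragments.
\end{proof}

We use one nonlinear test. Given imbalances $\delta_i$ with positive weights, consider the numbers $\theta$ for which each of the sets $\{i:\delta_i>\theta\}$ and $\{i:\delta_i<\theta\}$ has at most half of the total weight. These numbers form a nonempty closed bounded interval, whose midpoint we call the \emph{median test}. It is odd. It is monotone and commutes with adding a constant to all $\delta_i$, so it is continuous. For an empty family we let it be zero.

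The next lemma turns a lottery into a schedule. It is an adaptation of the argument of \cite{SW}.

\begin{lemma}\label{lem:lottery}
Let $\lambda$ be a probability distribution on a finite set $\mathcal C$, and let $\nu_{C,j}$ be signed measures for $C\in\mathcal C$ and $j\in[m]$. There is a step function $\sigma:[0,1)\to\mathcal C$ with at most $2m$ jumps such that
\[
\sum_C\nu_{C,j}(\sigma^{-1}(C))=\sum_C\lambda_C\,\nu_{C,j}([0,1))\qquad\text{for all }j\in[m].
\]
\end{lemma}
\begin{proof}
Call the vector of left-hand sides the \emph{value} of $\sigma$. Suppose first that all $\lambda_C$ are multiples of $2^{-s}$. Then some list of $2^s$ constant functions has the required average value. It suffices to show that a list of even length, with at most $2m$ jumps in total, can be replaced by a list of half the length with the same average value and at most $2m$ jumps in total.

Pair the functions as $(\sigma_a,\tau_a)$, and lay one copy of $[0,1)$ for each pair end to end. Define $m$ signed measures on this long interval. The $j$th is given on the $a$th copy by
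\[
Z\mapsto\sum_C\bigl(\nu_{C,j}(Z\cap\sigma_a^{-1}(C))-\nu_{C,j}(Z\cap\tau_a^{-1}(C))\bigr).
\]
By Lemma \ref{lem:halve}(a), $m$ cuts make all their imbalances zero. Exchange $\sigma_a$ and $\tau_a$ on the negative part of the $a$th copy, obtaining $\sigma_a'$ and $\tau_a'$. The lists $(\sigma_a')$ and $(\tau_a')$ have equal total values, and the sum of these totals is the old total. So both lists have the old average. Each cut adds at most two jumps, so the two lists have at most $4m$ jumps together. Keep the list with fewer jumps.

For general $\lambda$, approximate by dyadic distributions. A step function with at most $2m$ jumps is described by $2m$ points and $2m+1$ labels. Along a subsequence, the labels are constant and the points converge. The values converge too, since the measures are non-atomic.
\end{proof}

\subsection{Matroid Constraints, Additive Utilities}

We first replace the supply constraint by a matroid.

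\begin{theorem}\label{thm:matroid}
Suppose that a matroid on $[n]$ has independent sets $A_1,\dots,A_q$ such that each $i$ lies in exactly $p_i$ of them. For any measures $\mu_1,\dots,\mu_n$ there are sets $Y_1,\dots,Y_n$ such that
\begin{enumerate}
\item[(a)] $Y_i$ is a union of at most $p_i$ intervals, and $\mu_i(Y_i)=\frac{p_i}{q}\mu_i([0,1))$;
\item[(b)] the set $\{i:t\in Y_i\}$ is independent for every $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose marks $0=t_{i,0}\le\dots\le t_{i,q}=1$ that cut $[0,1)$ into $q$ parts of equal $\mu_i$-measure. Put $G_i(l)=\sum_{s<l}t_{i,s}$ for $l\in[q]$. Maximize $\sum_{l,i}G_i(l)x_i^l$ over vectors $x^1,\dots,x^q$ in the independence polytope, subject to $\sum_lx_i^l=p_i$ for all $i$.

The feasible region is a nonempty face of the intersection of two matroid polytopes on $[n]\times[q]$. One matroid is the direct sum of $q$ copies of the given one, and the other is a partition matroid. Such an intersection has integral vertices, by Edmonds' theorem \cite[Chapter 41]{Sch}. So we may assume that $A_1,\dots,A_q$ is an optimal solution. By linear programming duality there are numbers $\pi_i$ such that each $A_l$ maximizes $\sum_{i\in A}(G_i(l)-\pi_i)$ over independent sets $A$. Define
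\[
Y_i=\bigcup_{l:\,i\in A_l}[t_{i,l-1},t_{i,l}).
\]
Then (a) holds. Since the intervals are half-open, it suffices to prove (b) when $t$ is not a mark.

Let $l_i$ be the index with $t_{i,l_i-1}<t<t_{i,l_i}$, and put $w_i(l)=G_i(l)-\pi_i-lt$. We have $w_i(l+1)-w_i(l)=t_{i,l}-t$, so $l_i$ is the unique minimizer of $w_i$. Suppose that $\{i:t\in Y_i\}$ contains a circuit $Z$. Then $j\in A_{l_j}$ for all $j\in Z$. Choose $i\in Z$ with $w_i(l_i)$ smallest, and put $l=l_i$.

We claim that $A_l-i$ spans every $j\in Z-i$. This is clear if $j\in A_l$. Otherwise $l_j\ne l$, so $w_j(l)>w_j(l_j)\ge w_i(l)$. The set $A_l-i+j$ then has larger weight than $A_l$, and so it is dependent. This proves the claim. But $Z-i$ spans $i$, so $A_l-i$ spans $i$. This contradicts the independence of $A_l$.
\end{proof}

For example, take households of unit demand in a flow network with integer supplies and link capacities. The sets that can be served together form a matroid. If the households can be split into $q$ such sets, then each can receive a single window worth $1/q$ to it.

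\subsection{Small Demands, Additive Utilities}

\begin{lemma}\label{lem:share}
Suppose that all demands are at most $\delta$. Let $0\le p_i\le q$ be integers, with $q\ge1$, and let $\mu_i$ be measures. There are sets $Y_i$ of at most $p_i$ intervals, with $\mu_i(Y_i)=\frac{p_i}q\mu_i([0,1))$, whose load never exceeds $\sum_id_ip_i/q+\delta$.
\end{lemma}
\begin{proof}
Order the households so that $d_1\ge\dots\ge d_n$, and put $d_{n+1}=0$. Call $A$ independent if $|A\cap[k]|\le\lceil(p_1+\dots+p_k)/q\rceil$ for all $k$. This is a laminar matroid. Deal $p_1$ copies of household $1$, then $p_2$ copies of household $2$, and so on, cyclically into $q$ sets. No set gets a household twice, and all the sets are independent. So Theorem \ref{thm:matroid} applies. Every independent set satisfies
\[
d(A)=\sum_k(d_k-d_{k+1})\,|A\cap[k]|\le\sum_id_ip_i/q+d_1.\qedhere
\]
\end{proof}

This already gives an efficient solution when the reserve can carry one more household.

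\begin{theorem}\label{thm:poly}
For every instance and every $\eps\in(0,1)$, there is an allocation with load at most $(1+\eps)S+\max_id_i$ in which every household has utility at least $r$ and at most $1/\eps+2$ windows. Given $O(n/\eps)$ quantiles of each utility, it can be computed by one weighted matroid intersection on $O(n^2/\eps)$ elements.
\end{theorem}
\begin{proof}
If $d([n])\le S$, connect everyone. Otherwise apply Lemma \ref{lem:share} with $\mu_i=u_i$, $q=\lceil d([n])/(\eps S)\rceil$ and $p_i=\lceil qS/d([n])\rceil$. Then $p_i\le1/\eps+2$, $p_i/q\ge S/d([n])\ge r$, and $\sum_id_ip_i/q\le(1+\eps)S$.
\end{proof}

We also need to divide a set that is already fragmented. A household that takes a fraction $\rho$ of its value should inherit only about a fraction $\rho$ of its intervals.

\begin{lemma}\label{lem:frag}
Let $1/\eps$ be a positive integer. Consider households with demands at most $\eps$, total demand $D$, and measures $\mu_i$. Let $\rho\in(0,1]$ satisfy $\rho D\le1$, and let $U$ be a union of $N$ intervals. There are sets $Y_i\subseteq U$ with $\mu_i(Y_i)\ge\rho\mu_i(U)$, each of at most $2\rho N+8+1/\eps$ intervals, whose load never exceeds $\rho D+5\eps$.
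\end{lemma}
\begin{proof}
Split $U$ by Lemma \ref{lem:halve}(b), using the median test of the imbalances of the $\mu_i$ with weights $d_i$. Send each household to the side it strictly prefers. Then send the indifferent households, one at a time, to the side with less demand. Each side gets demand at most $D/2+\eps$ and at most $N/2+4$ intervals.

Repeat this in each part, for $s$ rounds in all, where $2^{-s-1}<\rho\le2^{-s}$. A final part $U'$ has at most $2^{-s}N+8$ intervals. Its households have total demand at most $2^{-s}D+2\eps$, and each of them has $\mu_i(U')\ge2^{-s}\mu_i(U)$. Apply Lemma \ref{lem:share} to these households, with their measures restricted to $U'$, $q=1/\eps$ and $p_i=p=\lceil2^s\rho q\rceil\le q$. Intersect the resulting sets with $U'$. The values and the numbers of intervals are as claimed. The load on $U'$ is at most
\[
\frac pq(2^{-s}D+2\eps)+\eps\le(2^s\rho+\eps)2^{-s}D+3\eps\le\rho D+5\eps.\qedhere
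\]
\end{proof}

\subsection{Large Demands, Additive Utilities}\label{sec:large}

In this subsection, $S=1$ and $1/\eps\ge2$ is an integer. Call a household \emph{large} if $d_i>\eps$, and \emph{small} otherwise. Let $H$ and $P$ be the sets of large and small households, and put $D=d(P)$.

Round each large demand down to the nearest number $\eps(1+\eps)^a$ with $a\ge0$ an integer. This divides $H$ into $K=\Theta(\eps^{-1}\log(1/\eps))$ \emph{classes} of equal demand, some possibly empty. Until further notice, $d$ denotes the rounded demands. We keep the original $r$ and an original egalitarian lottery. The lottery is still feasible, so
\begin{equation}\label{eq:volume}
d(H)+D\le1/r.
\end{equation}

A \emph{configuration} is a feasible set $C\subseteq H$. It has at most $1/\eps$ members, and it leaves room for a fraction
\[
y(C)=\min\{1,(1-d(C))/D\}
\]
of the small demand. If $P$ is empty, put $y=1$. Let $\bar y=\E\,y(A\cap H)$, where $A$ is drawn from the egalitarian lottery. For nonempty $P$ we have $y(A\cap H)\ge d(A\cap P)/D$, so in all cases $\bar y\ge r$.

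We now schedule the large households, while imposing a few linear equations on the room that they leave.

\begin{proposition}\label{prop:large}
There is an absolute constant $c_0$ with the following property. For any signed measures $\nu_1,\dots,\nu_M$ with $M\le2\eps^{-2}$, there is a step function $\sigma$ from $[0,1)$ to the configurations such that, with $X_i=\{t:i\in\sigma(t)\}$,
\begin{enumerate}
\item[(a)] each $i\in H$ has $u_i(X_i)\ge r$ and $O(\eps^{-2}\log(1/\eps))$ windows;
\item[(b)] $\int(y(\sigma(t))-\bar y)\,d\nu_j(t)=0$ for all $j$;
\item[(c)] $\sigma$ has at most $N:=\lceil c_0(\eps^{-2}+1/(\eps r))\rceil$ constant pieces.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $V=1/r$ and $J=K+2$, and note that $M=O(J/\eps)$. Suppose first that $V\le4J$. Apply Lemma \ref{lem:lottery} to the distribution of $A\cap H$, with the measures $\mathbf 1_{i\in C}\,u_i$ for $i\in H$ and $y(C)\nu_j$ for $j\in[M]$. Since $|H|\le V/\eps$ by \eqref{eq:volume}, all the claims follow.

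Now let $V>4J$. We split the problem into subproblems of the previous size, so that each household takes part in at most five of them.

\emph{Step 1: a plan.} The \emph{pattern} of a configuration lists how many members it has in each class. It determines $y$. Let $n_\kappa$ be the size of class $\kappa$. By Carath\'eodory's theorem in $\mathbb R^{K+1}$, there are at most $J$ patterns $b^j$ and numbers $x_j\ge0$ with
\[
\sum_jx_j=V,\qquad\sum_jx_jb^j_\kappa=n_\kappa\ \text{ for all }\kappa,\qquad\sum_jx_jy(b^j)=V\bar y.
\]
We build a \emph{plan}: a step function from the auxiliary interval $[0,V)$ to the configurations, which uses pattern $b^j$ for total length $x_j$ and contains each large household for total length $1$.

The plan starts with the \emph{head}, which consists of one stretch of length $x_j-\lfloor x_j\rfloor$ for each pattern. The head is shorter than $J$. It is followed by unit intervals called \emph{bins}, of which $\lfloor x_j\rfloor$ have pattern $b^j$. Such a bin has $b^j_\kappa$ \emph{seats} of class $\kappa$. Put $f_\kappa=\sum_j(x_j-\lfloor x_j\rfloor)b^j_\kappa$. There are $n_\kappa-f_\kappa$ seats of class $\kappa$, so $f_\kappa$ is an integer.

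Declare $n^*_\kappa=\min\{n_\kappa,\sum_jb^j_\kappa\}$ members of class $\kappa$ \emph{special}, and the rest \emph{ordinary}. There are at most $J/\eps$ special households. Also $n^*_\kappa\ge f_\kappa$, and $n^*_\kappa\ge b^j_\kappa$ for all $j$. Give each ordinary household one whole seat. This leaves $n^*_\kappa-f_\kappa$ seats of class $\kappa$.

Suppose that $n^*_\kappa>0$. In each stretch of the head, rotate the $b^j_\kappa$ places evenly among the special members of the class. Each of them gets total length $f_\kappa/n^*_\kappa$. Lay the remaining seats end to end, and cut them into $n^*_\kappa$ consecutive parts of length $1-f_\kappa/n^*_\kappa\le1$, one for each special member. A part meets at most two seats. If these lie in the same bin, the two portions do not overlap in time. This completes the plan. Outside the head, each household appears in at most two bins.

\emph{Step 2: halving.} Bisect $[0,V)$ repeatedly until the intervals have length in $(2J,4J]$. Call the final intervals \emph{leaves}. To each interval $I$ at depth $s$ we attach a set $U_I\subseteq[0,1)$ of $O(J/\eps)$ intervals. The sets at each depth partition $[0,1)$, and
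\begin{equation}\label{eq:inv}
u_i(U_I)\ge2^{-s}\ \text{ for each $i$ appearing in $I$},\qquad
\nu_j(U_I)=2^{-s}\nu_j([0,1))\ \text{ for all $j$}.
\end{equation}
The root gets $[0,1)$. When splitting $I$, we may permute the bins contained in $I$, and exchange ordinary households of the same class among these bins. These changes preserve the properties in Step 1, the plan outside $I$, and the set of households appearing in $I$.

Each half of $I$ is covered by whole bins, except for at most two partial bins and possibly the head. So the numbers of whole bins in the two halves differ by at most $J+2$. At most one further bin of $I$ straddles the midpoint. Pair the bins contained in $I$ by equal pattern, leaving at most $J$ unpaired. Place as many pairs as possible with one bin in each half. At most $J+3$ bins contained in $I$ remain, and we place them arbitrarily.

Within each placed pair, match the seats of the two bins class by class. Call two ordinary households \emph{free} if their seats are matched. Each class has equally many free households in the two halves. Any other household appearing in $I$ is special, or is matched to a seat of special households, or sits in one of at most $J+5$ remaining or partial bins. So there are $O(J/\eps)$ such households.

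Apply Lemma \ref{lem:halve}(b) to $U_I$ with the following tests:
\begin{itemize}
\item the imbalance of each $\nu_j$;
\item the imbalance of $u_i$, for each household $i$ that appears in $I$ and is not free;
\item for each class, the median test of its free households, with equal weights.
\end{itemize}
Attach $U^+$ to the left half and $U^-$ to the right half. In each class, at most half of the free households strictly prefer either given side. So we can reseat them so that each weakly prefers its own side. Then \eqref{eq:inv} holds for both halves. The number of tests has a uniform bound $m=O(J/\eps)$. By induction, every $U_I$ has at most $4(m+1)$ intervals.

\emph{Step 3: the leaves.} Only $O(J/\eps)$ households appear in a leaf $I$. Apply Lemma \ref{lem:lottery} to the configurations used in $I$, with probabilities proportional to their lengths. Use the measures $\mathbf 1_{i\in C}\,u_i$ for these households and $y(C)\nu_j$ for $j\in[M]$, all restricted to $U_I$. This defines $\sigma$ on $U_I$, with $O(J/\eps)$ pieces.

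A household that appears in $I$ for length $\ell$ gains $(\ell/|I|)\,u_i(U_I)\ge\ell/V$ there, by \eqref{eq:inv}. Its total utility is therefore at least $1/V=r$. The head lies in the first leaf and a bin meets at most two leaves, so the household appears in at most five leaves. This proves (a). The average of $y$ over the plan is $\bar y$, so summing over the leaves and using \eqref{eq:inv} gives (b). There are at most $V/(2J)$ leaves, which gives (c).
\end{proof}

\subsection{Different Demands, Additive Utilities}

Suppose that each small household were connected to the fractional extent $y(\sigma(t))$. This would fit in the supply, but some small households would fall short of $r$. We cannot afford one equation in Proposition \ref{prop:large} for each of them. Instead, we first give each a small bonus from the reserve. The bonus is worth more to households with concentrated utilities, which are also the ones exposed to larger errors. We then impose equations only in the $\eps^{-2}$ directions that matter most for the remaining error.

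\begin{theorem}\label{thm:upper}
Let $0<\eps\le1/4$. Every instance has an allocation with load at most $(1+\eps)S$ and $u_i(X_i)\ge r$ for all $i$, in which
\begin{enumerate}
\item[(a)] the average number of windows per household is $O(\min\{n,\eps^{-2}\})$;
\item[(b)] every household has $O(\eps^{-2}\log(1/\eps))$ windows;
\item[(c)] if $r\ge\eps$, every household has $O(\eps^{-2})$ windows.
\end{enumerate}
\end{theorem}
\begin{proof}
If $n\le\eps^{-2}$, apply Lemma \ref{lem:lottery} to an egalitarian lottery and the measures $\mathbf 1_{i\in C}\,u_i$. This gives $O(n)$ windows to each household and uses no reserve. If $r=1$, connect everyone.

It remains to prove the bounds in terms of $\eps$ when $r<1$. We do so with $S=1$, $1/\eps\ge2$ an integer, and load at most $1+19\eps$. Replacing $\eps$ by $1/\lceil19/\eps\rceil$ then gives the theorem. We use the notation and rounded demands of Section \ref{sec:large}. The large households are scheduled by Proposition \ref{prop:large}, with measures $\nu_j$ chosen below. If $P$ is empty, take $M=0$ and go to Step 5. In Steps 0--4, the index $i$ ranges over $P$.

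\emph{Step 0: repairing deficits.} Suppose that the small households hold sets $X_i$, and put
\[
\Delta_i=\max\{0,r-u_i(X_i)\},\qquad e_i=\frac{\Delta_i}{1-r+\Delta_i}\le r.
\]
Apply Lemma \ref{lem:share} with $u_i$ restricted to the complement of $X_i$, $q=\lceil D/\eps\rceil$ and $p_i=\lceil e_iq\rceil$. Add the resulting set to $X_i$. If $\Delta_i>0$, the complement is worth $1-r+\Delta_i$, so the household gains at least $\Delta_i$. Since $rD\le1$, this \emph{repair} adds at most $1/\eps+2$ windows per household. It adds at most $\sum_id_ie_i+2\eps$ to the load.

If $rD\le\eps$, take $M=0$, start with $X_i=\emptyset$, and repair. The load is at most $1+3\eps$, and we go to Step 5.

So assume that $rD>\eps$. With $N$ as in Proposition \ref{prop:large}, put
\[
\hat D=\max\{1,D\},\qquad k=\lceil N/\hat D\rceil+1/\eps,\qquad L=\lceil k\hat D/\eps\rceil.
\]
Since $1/(\eps rD)<\eps^{-2}$, we have $k=O(\eps^{-2})$. Also
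\begin{equation}\label{eq:par}
1/k\le\eps,\qquad N/L\le\eps,\qquad kD/L\le\eps,\qquad \eps^{-2}\le L\le2k\hat D/\eps.
\end{equation}
Let $\bar u=\sum_id_iu_i/D$. Cut $[0,1)$ into intervals $I_1,\dots,I_L$, called \emph{cells}, each of $\bar u$-measure $1/L$. Put $m_{ic}=u_i(I_c)$, so that $\sum_id_im_{ic}=D/L$.

\emph{Step 1: the bonus.} Consider the matrix $x_{ic}=\min\{1,km_{ic}\}$. Order row $i$ by decreasing $m_{ic}$, and order each column by decreasing $d_i$. There is an integer matrix in which every entry, and every sum over an initial segment of a row or of a column, is the floor or the ceiling of the corresponding quantity for $x$. This is the rounding theorem for two laminar families \cite[Theorem 1]{BCKM}.

Let $R_i$ be the union of the cells that get a $1$ in row $i$, and put $g_i=u_i(R_i)$. We connect $i$ throughout $R_i$. This uses at most $k$ windows. Summation by parts, as in Lemma \ref{lem:share}, bounds the load of these sets in cell $c$ by
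\[
\sum_id_ix_{ic}+\eps\le kD/L+\eps\le2\eps.
\]

All cells with $m_{ic}\ge1/k$ lie in $R_i$. List the other cells in the order of row $i$. Call a cell \emph{exceptional} for $i$ if it lies in the shortest initial segment of this list whose $u_i$-mass is at least $1/k$. If there is no such segment, all listed cells are exceptional. The exceptional cells have total mass at most $2/k$. Define $h_i\in\mathbb R^L$ by $h_{ic}=0$ if $I_c$ is exceptional or lies in $R_i$, and $h_{ic}=m_{ic}$ otherwise. We claim that
\begin{equation}\label{eq:bonus}
g_i\ge k\|h_i\|_2^2 .
\end{equation}
Indeed, an initial segment of the list with mass $a$ contains at least $ka-1$ cells of $R_i$. If it contains a non-exceptional cell, its exceptional cells have mass at least $1/k$. So in every initial segment, the number of cells of $R_i$ is at least the sum of $km_{ic}$ over its non-exceptional cells. Summing by parts against the decreasing sequence $m_{ic}$ gives \eqref{eq:bonus}.

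\emph{Step 2: the equations.} Define the positive semidefinite matrix
\[
Q=\sum_{i:\,g_i>0}\frac{d_i}{g_i}\,h_ih_i^{\mathsf T}.
\]
By \eqref{eq:bonus}, its trace is at most $D/k$, and $h_i=0$ whenever $g_i=0$. Take orthonormal eigenvectors for its $\eps^{-2}$ largest eigenvalues, together with the all-ones vector. For each of these vectors $v$, form the signed measure $L\sum_cv_c\,\bar u|_{I_c}$. Let $\sigma$ be the schedule that Proposition \ref{prop:large} gives for these measures. Write $y(t)=y(\sigma(t))$ and
\[
z_c=L\int_{I_c}(y(t)-\bar y)\,d\bar u(t).
\]
Then $z$ is orthogonal to all the chosen vectors. In particular, $\int y\,d\bar u=\bar y$. The remaining eigenvalues of $Q$ are at most $\eps^2D/k$, so Jensen's inequality gives
\begin{equation}\label{eq:spec}
z^{\mathsf T}Qz\le\frac{\eps^2D}{k}\|z\|_2^2\le\frac{\eps^2DL}{k}\int(y-\bar y)^2\,d\bar u.
\end{equation}

We claim that all values $y(C)$, and hence also $\bar y$, lie in a closed interval of length $\alpha:=2(1-r)/D$, and that
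\[
\int(y-\bar y)^2\,d\bar u\le\frac{4(1-r)^2}{D\hat D}.
\]
If $r\le1/2$, both claims follow from $0\le y\le1/\hat D$. If $r>1/2$, then \eqref{eq:volume} gives $\hat D\le2$ and $0\le1-y\le(1/r-1)/D\le\alpha$. The integral is then at most $\int(1-y)^2\,d\bar u\le\alpha(1-\bar y)\le2(1-r)^2/D$, as required. Together with \eqref{eq:spec} and \eqref{eq:par}, this gives
\begin{equation}\label{eq:Q}
z^{\mathsf T}Qz\le8\eps(1-r)^2.
\end{equation}

\emph{Step 3: filling the remaining supply.} Put $\rho(t)=\min\{1,(\eps/D)\lceil Dy(t)/\eps\rceil\}$, so that $y\le\rho\le y+\eps/D$. Since $Dy\le1$ and $1/\eps$ is an integer, we have $\rho\le1/\hat D$, and $\rho$ takes at most $1/\eps$ positive values. Its level sets have at most $N$ intervals in total.

On each positive level set, apply Lemma \ref{lem:frag} with $u_i$ restricted to the complement of $R_i$. Let $X_i$ be the union of $R_i$ and the resulting sets. The number of windows of $X_i$ is at most
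\[
k+2N/\hat D+(8+1/\eps)/\eps=O(\eps^{-2}).
\]
The total load so far is at most $d(\sigma(t))+D\rho(t)+5\eps+2\eps\le1+8\eps$.

\emph{Step 4: bounding the deficits.} Put $E_i=\int_{[0,1)\setminus R_i}(y-\bar y)\,du_i$. By Step 3 and $\bar y\ge r$,
\[
u_i(X_i)\ge g_i+\bar y(1-g_i)+E_i\ge r+(1-r)g_i+E_i.
\]
Let $\beta_i$ be the $u_i$-mass of the cells on which $\sigma$ is not constant. There are at most $N$ such cells, so $\sum_id_i\beta_i\le ND/L\le\eps D$.

Consider a non-exceptional cell $I_c$ outside $R_i$. If $\sigma$ is constant on it, its contribution to $E_i$ is exactly $h_{ic}z_c$. Otherwise its contribution differs from $h_{ic}z_c$ by at most $\alpha m_{ic}$. The exceptional cells contribute at least $-2\alpha/k$ in total. Hence
\[
E_i\ge\langle h_i,z\rangle-\alpha(2/k+\beta_i).
\]
Now use the inequality $|a|-\gamma\le a^2/(4\gamma)$ with $\gamma=(1-r)g_i$. It gives
\[
\Delta_i\le\frac{\langle h_i,z\rangle^2}{4(1-r)g_i}+\alpha(2/k+\beta_i),
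\]
where the first term is omitted if $g_i=0$. By \eqref{eq:Q} and \eqref{eq:par},
\[
\sum_id_i\Delta_i\le\frac{z^{\mathsf T}Qz}{4(1-r)}+3\eps\alpha D\le8\eps(1-r).
\]
Therefore $\sum_id_ie_i\le8\eps$. After the repair of Step 0, every small household has utility at least $r$ and $O(\eps^{-2})$ windows. The load is at most $1+18\eps$.

\emph{Step 5: conclusion.} The rounded load of the large households never exceeds $1$, so restoring their true demands adds at most $\eps$. The load is thus at most $1+19\eps$. Proposition \ref{prop:large}(a) gives the utilities of the large households, and completes (b).

If $r\ge\eps$, then $N=O(\eps^{-2})$, which gives (a) and (c). If $r<\eps$, then $N=O(1/(\eps r))=O(n/\eps)$. Each piece of $\sigma$ contains at most $1/\eps$ households. So the large households have $O(n\eps^{-2})$ windows in total, which gives (a).
\end{proof}

\subsection{A matching lower bound}

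One large consumer is enough to force the exponent $2$. The lower bound holds even if the households accept a small loss of utility. We use the following standard fact, and include its proof for completeness.

\begin{lemma}\label{lem:kashin}
There is an absolute integer $B$ such that, for every $L\ge1$, some list of $BL$ vectors $\xi\in\{-1,1\}^L$ has the following property. For every $z\in\mathbb R^L$, the average $F(z)$ of $|\langle\xi,z\rangle|$ over the list is at least $\|z\|_2/64$.
\end{lemma}
\begin{proof}
Choose the vectors independently and uniformly. For a unit vector $z$, the variable $W=\langle\xi,z\rangle$ has $\E W^2=1$, $\E W^4\le3$ and $\E e^{|W|}\le2\sqrt e$. The Paley--Zygmund inequality gives $\Pr(|W|\ge1/2)\ge3/16$. By Hoeffding's inequality, $\Pr(F(z)<1/16)\le e^{-BL/128}$. By the exponential moment bound, $\Pr(F(z)>2)\le2^{-BL}$.

The unit sphere has a $1/64$-net of size at most $129^L$. So for large $B$, some list has $1/16\le F\le2$ on the whole net. Since $F$ is a seminorm, its maximum on the sphere is at most $2/(1-1/64)<3$. Its minimum there is then at least $1/16-3/64=1/64$.
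\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $0<\eps\le1/4$. There is an instance with at most $n$ households, piecewise-constant utility densities and $r=1/2$ that has the following property. In every allocation with load at most $(1+\eps)S$ and all utilities at least $r-\eps$, the average number of windows per household is $\Omega(\min\{n,\eps^{-2}\})$.
\end{theorem}
\begin{proof}
Put $L=\lfloor\min\{(n-1)/(2B),\,2^{-25}\eps^{-2}\}\rfloor$. If $L=0$, then $\min\{n,\eps^{-2}\}$ is bounded by a constant. Two households with demand $S$ and uniform utilities then suffice, since each needs a window.

So let $L\ge1$, which implies $\eps\le2^{-12}$. Cut $[0,1)$ into cells $I_1,\dots,I_L$ of equal length. Take the list of Lemma \ref{lem:kashin} together with the negatives of its vectors. The instance is as follows.
\begin{itemize}
\item The supply is $S=1$.
\item One large household has demand $1$ and uniform utility.
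\item For each of the $2BL$ vectors $\xi$ there is a small household with demand $1/(2BL)$. Its utility is proportional to the measure $\mu_\xi$ with density $1+\xi_c/2$ on $I_c$.
\end{itemize}
The total demand is $2$ and the small households form a feasible set, so $r=1/2$.

Consider an allocation as in the statement. Write $|\cdot|$ for length and $\E$ for the average over the small households. Let $T$ be the set of times when the large household is disconnected, so $|T|\le1/2+\eps$. Put
\[
a_\xi=|X_\xi\setminus T|,\qquad b_\xi=|T\setminus X_\xi|,\qquad z_c=|T\cap I_c|-\frac1{2L}.
\]
Outside $T$, the load of the small households is at most $\eps$. Hence $\E a_\xi\le\eps$.

The densities lie between $1/2$ and $3/2$. So the utility guarantee of household $\xi$ gives
\begin{align*}
-\tfrac32\eps&\le\mu_\xi(X_\xi)-\tfrac12\mu_\xi([0,1))\\
&\le\mu_\xi(T)-\tfrac12\mu_\xi([0,1))+\tfrac32a_\xi-\tfrac12b_\xi\\
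&\le\eps+\tfrac12\langle\xi,z\rangle+\tfrac32a_\xi-\tfrac12b_\xi.
\end{align*}
That is,
\begin{equation}\label{eq:low}
b_\xi-\langle\xi,z\rangle\le5\eps+3a_\xi.
\end{equation}
The list is symmetric, so averaging \eqref{eq:low} gives $\E b_\xi\le8\eps$. Dropping $b_\xi$ from \eqref{eq:low} gives
\[
\E|\langle\xi,z\rangle|=2\,\E\max\{0,-\langle\xi,z\rangle\}\le16\eps.
\]
By Lemma \ref{lem:kashin}, $\|z\|_2\le2^{10}\eps$.

Call a cell \emph{balanced} if $|z_c|\le1/(4L)$. The number of other cells is at most $16L^2\|z\|_2^2\le2^{24}\eps^2L^2\le L/2$. In a balanced cell, both $T$ and its complement have length at least $1/(4L)$. If $X_\xi$ has no endpoint in the interior of such a cell, that cell contributes at least $1/(4L)$ to $a_\xi+b_\xi$. Since $\E(a_\xi+b_\xi)\le9\eps$, this happens on average for at most $36\eps L\le L/4$ balanced cells.

The small households therefore have on average at least $L/4$ endpoints, and so at least $L/8$ windows. They make up at least two thirds of the households, so the overall average is at least $L/12$.
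\end{proof}

\section{Conclusion and Future Work}

With static demands and additive utilities, a reserve $\eps S$ allows the full guarantee $r$ with a number of windows per household that does not depend on the size of the grid. The worst-case average number of windows is $\Theta(\min\{n,\eps^{-2}\})$. Three questions remain open.
\begin{enumerate}
\item[(a)] When $r<\eps$, our bound for the most interrupted household exceeds $\eps^{-2}$ by a factor $\log(1/\eps)$. This factor comes from the number of demand classes. Can it be removed?
\item[(b)] The proof of Theorem \ref{thm:upper} uses the Borsuk--Ulam theorem, and we do not claim a polynomial-time algorithm for it. How many windows are needed by an efficient algorithm when the reserve is smaller than the largest demand?
\item[(c)] The lower bound uses a consumer whose demand equals the supply. What is the exact trade-off when every demand is at most a given fraction of the supply?
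\end{enumerate}

\end{document}
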